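# Quasi-Monte Carlo for mixtures with an unknown convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how to divide $n$ randomized quasi-Monte Carlo points among the $L$ components of a mixture. The variance in component $\ell$ is at most $\tau_\ell n_\ell^{-\rho}$, where $\rho\in[a,b]$ is unknown and the $\tau_\ell$ are only known to be within a factor $K$ of each other. Ho, Owen and Pan showed that equal allocation is minimax when $K=\infty$. For $K=1$ they proposed the minimax power of the mixture weights. We find that for $1\le\rho\le3$ this power can inflate the variance by a factor of order $L^{1/3}$. We give an explicit allocation that is minimax up to a constant factor for every mixture and every $K$, and we find the exact order of its worst case loss in both $L$ and $K$. It replaces $L^{1/3}$ by $(\log L/\log\log L)^{3/2}$. The guarantee holds for the true variance of scrambled Sobol' points, with no assumption on correlations between components. No nonadaptive randomized algorithm does better by more than a constant factor.

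## 1 Introduction

We consider randomized quasi-Monte Carlo (RQMC) estimation of an expectation under a mixture of $L\ge2$ distributions, called strata, with known weights $\alpha_\ell>0$. Before sampling we must choose the fraction $\beta_\ell$ of our $n$ points that goes to stratum $\ell$. If $n_\ell$ points there give variance $\tau_\ell n_\ell^{-\rho}$ and the strata are uncorrelated, then the best choice is $\beta_\ell\propto(\alpha_\ell^2\tau_\ell)^{1/(\rho+1)}$. Usually neither $\rho$ nor $\tau_\ell$ is known.

Ho, Owen and Pan (2025), hereafter HOP, treat these two uncertainties separately. For a fixed rate and arbitrary $\tau_\ell$, their Proposition 7 shows that nearly equal sample sizes minimize the worst ratio of attained variance to best possible variance. For equal $\tau_\ell$ and unknown $\rho\in[1,3]$ they take $\beta_\ell\propto\alpha_\ell^{2/(\gamma+1)}$. They show that a wrong guess $\gamma$ costs a factor free of $n$, and they suggest the $\gamma$ that minimizes the worst such factor.

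We solve the joint problem, up to constants, over all allocations. Suppose that $a\le\rho\le b$ with $a<b$, and that $\max_\ell\tau_\ell\le K\min_\ell\tau_\ell$. One explicit rule, which we call the envelope allocation, is within a constant factor of minimax for every $\alpha$. For the least favorable $\alpha$ the minimax ratio has exact order

$$
\Psi(L,K)=\min\{L,K^{1/(b+1)}\}^{b}\Bigl(1+\frac{\log L}{\log(K(1+\log L))}\Bigr)^{b/2}.\tag{1}
$$

At $K=\infty$ the rule is equal allocation and $\Psi=L^b$, which is the continuous form of the minimax result of HOP. At $K=1$ and $b=3$ the order is $(\log L/\log\log L)^{3/2}$, while the best power of $\alpha_\ell$ has worst case order $L^{1/3}$. We then remove the working model. The same orders govern the actual mean squared error (MSE), and scrambled Sobol' points attain them.

Section 2 sets out notation and the facts about scrambled nets that we use. Section 3 finds the worst case for powers of $\alpha_\ell$, and says exactly when an optimistic guess is sure to be as good as a pessimistic one. Section 4 has the envelope allocation and our main minimax results. Section 5 carries them over to scrambled nets and gives lower bounds for general algorithms. Section 6 allows more strata than points. Section 7 has a toy example and Section 8 describes some limitations. The proofs are in the appendix.

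We close with some related work. Cui et al. (2025) and Klebanov and Sullivan (2026) apply QMC to mixtures with sample sizes nearly proportional to the weights. For $\rho=1$ the ideal allocation is that of Neyman (1934). For a single integrand, scrambled nets are optimal on Haar wavelet classes (Heinrich et al. 2004), and one rule can serve many smoothness classes (Ullrich 2017, Goda et al. 2024). Our results measure what that universality must cost when there are many strata.

The variance criterion also appears in the coding problem of Campbell (1965). Yagli et al. (2018) study a minimax version with a fixed exponent and an unknown source, whereas here the exponent is unknown too. For $K=1$, the ranking argument of Arikan (1996) already gives a ratio of at most $(1+\log L)^b$, by taking $\beta_\ell\propto1/\ell$ for decreasing weights. Equation (1) shows that this is not the right order.

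Our envelope is a weighted form of the normalized maximum likelihood distribution of Shtarkov (1987). For certain one dimensional exponential families, Grünwald and Harremoës (2009) show that its normalizing constant is finite exactly when the minimax redundancy is. We borrow the greedy piecewise linear approximation of a log partition function from Štefankovič et al. (2009), who also obtain the square root of a logarithm from the Cauchy–Schwarz inequality. Our lower bounds for general algorithms use the method of Bakhvalov (1959); see also Novak (1988).

## 2 Background

An allocation $\beta$ is a vector of $L$ positive numbers with sum one. For a set $S$ of strata we write $\beta(S)=\sum_{\ell\in S}\beta_\ell$, and likewise for other vectors. Logarithms are natural.

### 2.1 The estimate

After transforming each stratum to uniform inputs, the target is

$$
\mu=\sum_{\ell=1}^L\alpha_\ell\int_{[0,1)^s}h_\ell(u)\,du,\qquad h_\ell\in L^2[0,1)^s .
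$$

Following HOP, we partition $[0,1)$ into intervals $E_\ell$ and let the first coordinate of $z=(v,u)\in[0,1)^{s+1}$ select the stratum. The estimate is

$$
\hat\mu=\frac1n\sum_{i=1}^nf(z_i),\qquad f(v,u)=\sum_\ell\frac{\alpha_\ell}{|E_\ell|}\mathbf 1\{v\in E_\ell\}h_\ell(u).\tag{2}
$$

### 2.2 Scrambled nets

An elementary interval is a product of intervals of the form $[c2^{-j},(c+1)2^{-j})$ with integers $j\ge0$ and $0\le c<2^j$. We take $z_1,\dots,z_n$ to be the first $n=2^m$ Sobol' points under the nested uniform scramble of Owen (1995). Each $z_i$ is uniform, so $\hat\mu$ is unbiased.

With probability one, each interval $[c/n,(c+1)/n)$ holds one of the first coordinates, and each elementary interval of volume $2^{t-m}$ holds $2^t$ points. The quality parameter $t\le m$ is bounded in terms of $s$. Pan and Owen (2023, Corollary 3) show that every $\phi\in L^2[0,1)^{s+1}$ satisfies

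$$
\operatorname{Var}\Bigl(\frac1n\sum_{i=1}^n\phi(z_i)\Bigr)\le\frac{2^{t+s}}n\|\phi\|_2^2.\tag{3}
$$

### 2.3 Inefficiency

Criterion 0 of HOP is $n^{-\rho}\sum_\ell\alpha_\ell^2\tau_\ell\beta_\ell^{-\rho}$. Define

$$
Q(\rho,\tau)=\Bigl(\sum_\ell(\alpha_\ell^2\tau_\ell)^{1/(\rho+1)}\Bigr)^{\rho+1}
\quad\text{and}\quad
\xi_\ell(\rho,\tau)=\Bigl(\frac{\alpha_\ell^2\tau_\ell}{Q(\rho,\tau)}\Bigr)^{1/(\rho+1)}.
$$

The inefficiency of $\beta$ is

$$
I(\beta\mid\rho,\tau)=\frac{\sum_\ell\alpha_\ell^2\tau_\ell\beta_\ell^{-\rho}}{Q(\rho,\tau)}=\sum_\ell\xi_\ell\Bigl(\frac{\xi_\ell}{\beta_\ell}\Bigr)^\rho.\tag{4}
$$

Jensen's inequality for $x\mapsto x^{-\rho}$ gives

$$
I(\beta\mid\rho,\tau)\ge\xi(S)^{\rho+1}\beta(S)^{-\rho}\tag{5}
$$

for every nonempty $S$. In particular $I\ge1$, with equality at $\beta=\xi$.

For $1\le K\le\infty$, let $\mathcal T_K$ be the set of positive vectors $\tau$ with $\max_\ell\tau_\ell\le K\min_\ell\tau_\ell$. Any known relative sizes of the $\tau_\ell$ can be absorbed into $\alpha$ in (4). For $1/2\le a\le b<\infty$, put

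$$
W(\beta)=\sup_{a\le\rho\le b}\ \sup_{\tau\in\mathcal T_K}I(\beta\mid\rho,\tau)
\quad\text{and}\quad W^*=\inf_\beta W(\beta).
$$

HOP also use criterion 1, which is $\sum_\ell\alpha_\ell\tau_\ell^{1/2}n_\ell^{-\rho/2}$. That is criterion 0 with rate $\rho/2$, constants $\tau_\ell^{1/2}$ and weights proportional to $\alpha_\ell^{1/2}$. We allow $a=1/2$ so that Section 4 covers both criteria.

## 3 Choosing $\beta_\ell$ as a power of $\alpha_\ell$

In this section all $\tau_\ell=1$. Write

$$
p_\ell(\rho)=\xi_\ell(\rho,\mathbf 1)\propto\alpha_\ell^{2/(\rho+1)}
\quad\text{and}\quad I_0(\gamma\mid\rho)=I(p(\gamma)\mid\rho,\mathbf 1).
$$

The cautious rule in equation (11) of HOP chooses $\gamma$, given $\alpha$, to minimize $\max_{1\le\rho\le3}I_0(\gamma\mid\rho)$. Its worst case is polynomial in $L$.

**Proposition 1.** *For $L\ge3$,*

$$
\frac{(L-2)^{1/3}}4\le\sup_\alpha\ \min_{1\le\gamma\le3}\ \max_{1\le\rho\le3}I_0(\gamma\mid\rho)\le L^{1/3}.
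$$

*Proof.* See Appendix A.1.

Proposition 5 of HOP states that $I_0(3\mid2)\le I_0(1\mid2)$. The identity behind Proposition 1 settles every comparison of this kind.

**Proposition 2.** *Let $1\le\gamma_-<\rho<\gamma_+$. Then $I_0(\gamma_+\mid\rho)\le I_0(\gamma_-\mid\rho)$ holds for all $L$ and all $\alpha$ if and only if*

$$
\frac{\rho(\gamma_+-\rho)}{\gamma_++1}\le\frac{\rho-\gamma_-}{\gamma_-+1}.\tag{6}
$$

*Proof.* See Appendix A.2.

The case in HOP has equality in (6). When $\rho=2$, guessing $2.5$ can be worse than guessing $1.5$.

## 4 Minimax allocation

Let $k_\rho=K^{1/(\rho+1)}$. At rate $\rho$, the largest share that stratum $\ell$ could merit is

$$
q_\ell(\rho)=\sup_{\tau\in\mathcal T_K}\xi_\ell(\rho,\tau)=\frac{k_\rho p_\ell(\rho)}{k_\rho p_\ell(\rho)+1-p_\ell(\rho)},
$$

which is $1$ when $K=\infty$. By (4), we have $W(\beta)\le r$ whenever $\beta_\ell\ge r^{-1/\rho}q_\ell(\rho)$ for all $\ell$ and $\rho$. Meeting these demands takes a budget of

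$$
G(r)=\sum_{\ell=1}^L\max_{a\le\rho\le b}r^{-1/\rho}q_\ell(\rho).
$$

This function is continuous and strictly decreasing, with $G(1)\ge1\ge G(L^b)$. Let $R\in[1,L^b]$ solve $G(R)=1$. The **envelope allocation** is

$$
\beta_\ell^\circ=\max_{a\le\rho\le b}R^{-1/\rho}q_\ell(\rho).\tag{7}
$$

It can be computed by bisection on $r$, with a univariate maximization for each stratum.

The envelope protects every stratum separately, while $I$ is only an average over strata. Our first main result shows that this caution costs at most a constant factor, whatever $L$, $K$ and $\alpha$ are.

**Proposition 3.** *For every $L\ge2$, every $\alpha$, and all $1/2\le a\le b$ and $1\le K\le\infty$,*

$$
288^{-b}R\le W^*\le W(\beta^\circ)\le R.
$$

*If $K=\infty$, then $\beta^\circ_\ell=1/L$ and $W^*=R=L^b$. If $K=1$ and $a=b$, then $\beta^\circ=p(b)$ and $W^*=R=1$.*

*Proof.* See Appendix A.3.

The two exact cases are the equal allocation and the known rate allocation of HOP. Our second main result gives the size of the loss for every $K$.

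**Proposition 4.** *Let $1/2\le a<b$. There are constants $0<c<C<\infty$, depending only on $a$ and $b$, such that*

$$
c\,\Psi(L,K)\le\sup_\alpha W^*\le\sup_\alpha R\le C\,\Psi(L,K)
$$

*for all $L\ge2$ and $1\le K\le\infty$, with $\Psi$ given by (1). Moreover, for $K<\infty$, every $\alpha$ and every $r\ge k_b^b$,*

$$
G(r)\le k_br^{-1/b}+\frac12\Bigl(\log L\int_a^b\frac{k_\rho^2\,r^{-2/\rho}}{\rho+1}\,d\rho\Bigr)^{1/2}.\tag{8}
$$

*Proof.* See Appendix A.4.

The first factor in (1) is already needed when the rate is known to be $b$. The second is the cost of not knowing the rate. Its order does not depend on $a$, and it is bounded once $K$ exceeds a fixed positive power of $L$.

## 5 Sample sizes that are powers of two

The estimate (2) uses one net for all strata, so the stratum means are correlated. Here we replace the working model by a condition on the integrands. From now on $a\ge1$.

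### 5.1 The true variance

Let $V_j$ be the span of the indicators of the elementary intervals of volume $2^{-j}$ in $[0,1)^s$. These spaces increase with $j$, and $V_0$ consists of the constants. Let $\mathcal F(\rho,\tau)$ be the set of all $(h_1,\dots,h_L)$ with

$$
\min_{\phi\in V_j}\|h_\ell-\phi\|_2^2\le\tau_\ell\,2^{-(\rho-1)j}\quad\text{for all $\ell$ and all $j\ge0$.}\tag{9}
$$

For $\rho=1$ this says that $h_\ell$ has variance at most $\tau_\ell$. For $s=1$, the left side of (9) is $2^j$ times the variance of an average of $h_\ell$ over $2^j$ scrambled points. Then (9) is precisely the within-stratum model of HOP, read as an upper bound.

Given $\beta$ and $n=2^m\ge2L$, start $n_\ell$ at the least of $1,2,4,\dots$ that is at least $n\beta_\ell/4$. While $\sum_\ell n_\ell<n$, double a smallest $n_\ell$. Then place intervals $E_\ell$ of length $n_\ell/n$ from left to right, longest first. The doubling and the ordering are both taken from HOP.

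**Proposition 5.** *This procedure ends with $\sum_\ell n_\ell=n$. For every $\rho\ge1$, every $\tau$ and all integrands in $\mathcal F(\rho,\tau)$, the estimate (2) has*

$$
\operatorname{Var}(\hat\mu)\le2^{s+t\rho}\sum_\ell\alpha_\ell^2\tau_\ell n_\ell^{-\rho}
\le2^{s+(t+2)\rho}\,n^{-\rho}\,Q(\rho,\tau)\,I(\beta\mid\rho,\tau).
$$

*Proof.* See Appendix A.5.

Thus criterion 0 bounds the true variance with a constant that does not depend on $L$.

### 5.2 Other algorithms

An algorithm $\mathcal A$ evaluates $h_\ell(u)$ at $n$ pairs $(\ell,u)$. Each pair may depend on a random seed and on the earlier values. The output is any measurable function of the seed and the values, so it may be biased or nonlinear. The algorithm is nonadaptive if the pairs depend on the seed alone.

Let $e(\mathcal A\mid\rho,\tau)$ be the supremum of its MSE over $\mathcal F(\rho,\tau)$. Let $e_n(\rho,\tau)$ be the infimum of that quantity over all algorithms, including adaptive ones designed for this $\rho$ and $\tau$. The price that $\mathcal A$ pays for not knowing them is

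$$
P(\mathcal A)=\sup_{a\le\rho\le b}\ \sup_{\tau\in\mathcal T_K}\frac{e(\mathcal A\mid\rho,\tau)}{e_n(\rho,\tau)}.
$$

**Proposition 6.** *Let $n=2^m\ge2L$, $1\le a\le b$ and $1\le K\le\infty$. The following hold with positive constants $c$ and $C$ that depend only on $b$ and $s$.*

1. *For all $\alpha$, $\tau$ and $\rho\in[a,b]$, we have $c\,n^{-\rho}Q(\rho,\tau)\le e_n(\rho,\tau)\le C\,n^{-\rho}Q(\rho,\tau)$.*
2. *For every $\alpha$, the estimate (2) built from $\beta^\circ$ has $P\le CR$, and every nonadaptive algorithm has $P\ge cR$.*
3. *For some $\alpha$, every algorithm, adaptive or not, has $P\ge c\min\{L,K^{1/(b+1)}\}^b$.*

*Proof.* See Appendix A.6.

For $a<b$, Propositions 4 and 6 show that $\Psi(L,K)$ is the exact order of the worst case price among all nonadaptive algorithms. With $K=\infty$, part 3 extends the minimaxity of equal allocation, up to a constant, to adaptive competitors.

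## 6 More strata than points

Now let $n=2^m\ge8$ and $N=n/4<L\le\infty$. Order the weights so that $\alpha_1\ge\alpha_2\ge\cdots$, and put

$$
Q_N(\rho)=\Bigl(\sum_{\ell\le N}\alpha_\ell^{2/(\rho+1)}\Bigr)^{\rho+1}
\quad\text{and}\quad\bar\alpha=\sum_{\ell>N}\alpha_\ell.
$$

Some strata may get no points, so their means must be bounded. In this section we fix $\tau=\mathbf 1$, add the condition $\|h_\ell\|_2\le1$ to (9), and define $e_n(\rho)$ and $P$ with these classes.

**Proposition 7.** *Let $1\le a<b$. Up to factors depending only on $a$, $b$ and $s$,*

$$
e_n(\rho)\asymp n^{-\rho}Q_N(\rho)+\bar\alpha^2/n,\qquad a\le\rho\le b.
$$

*For every $\alpha$, some estimate of the form (2) has $P\le C\Psi(N,1)$. For some $\alpha$, every nonadaptive algorithm has $P\ge c\Psi(N,1)$. These constants also depend only on $a$, $b$ and $s$.*

*Proof.* See Appendix A.7.

Over countable mixtures, the worst case nonadaptive price of an unknown rate therefore has exact order $(\log n/\log\log n)^{b/2}$.

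## 7 A toy example

Take $K=1$ and $[a,b]=[1,3]$. With $M=L-2$ and $0<\epsilon\le1$, let

$$
\alpha\propto(M,\underbrace{1,\dots,1}_{M},\epsilon).\tag{10}
$$

This mixture has one nominal scenario, many uncommon ones, and one very rare one. If $\rho=3$ and $\epsilon$ is tiny, then the last stratum rules out any $\gamma$ much below $2$. For $\gamma\ge2$ the first stratum gets at most a fraction $M^{-1/3}$ of the points, though it should get about half of them when $\rho=1$. This is the example behind the lower bound in Proposition 1.

The envelope has no such conflict. Strata with equal weights have the same maximizing $\rho$ in (7), so each of the three groups contributes at most $r^{-1/3}$ to $G(r)$ for $r\ge1$. Hence $R\le27$ for all $M$ and $\epsilon$.

Equation (8) gives numerical guarantees for arbitrary weights. At $r=9$ its integral is about $0.070$, so $G(9)<1$ whenever $L\le10^6$. The envelope thus has inefficiency below $9$ for every mixture with up to a million strata. At $L=10^6$ the best power of $\alpha_\ell$ can have inefficiency above $24$.

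## 8 Discussion

A power of the mixture weights is ideal for one rate, but it can be a poor compromise among several. The envelope of the ideal allocations is minimax up to a constant for every mixture, and it comes with a computable bound $R$ on its own inefficiency.

We have not optimized constants. The factor $288^b$ is only used to show that no other allocation is much better, and it does not enter the guarantee $W(\beta^\circ)\le R$. The constant in Proposition 5 grows exponentially with $s$ and $t$. Our comparisons are of worst cases over the classes (9), and we have not run simulations.

The lower bound for the second factor in (1) is proved only for nonadaptive algorithms. We do not know whether learning $\rho$ from pilot samples can remove that factor uniformly in $n$ and $L$.

## A Proofs

We often index a rate $\rho$ by $\theta=2/(\rho+1)$. Let $x_\ell=\log\alpha_\ell$ and $\psi(\theta)=\log\sum_\ell e^{\theta x_\ell}$, so that $p_\ell=e^{\theta x_\ell-\psi(\theta)}$. Then $\psi'$ and $\psi''$ are the mean and variance of $x_\ell$ under $p$. The entropy of $p$ is $H=\psi-\theta\psi'$, and

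$$
0\le H(\theta)\le H(0)=\log L,\qquad H'(\theta)=-\theta\psi''(\theta).\tag{11}
$$

If $K<\infty$ and $\tau$ equals $K$ on $S$ and $1$ elsewhere, then

$$
\xi(S)=\frac{k_\rho p(S)}{k_\rho p(S)+1-p(S)}\ge\frac{k_\rho p(S)}{k_\rho p(S)+1}.\tag{12}
$$

### A.1 Proof of Proposition 1: worst case for powers

Put $\lambda=2/(\rho+1)$, $y=2/(\gamma+1)$ and $z=2-\rho y$, so that $z-\lambda=-\rho(y-\lambda)$. Let $T$ be the tent function that vanishes outside the interval between $y$ and $z$, is linear on each side of $\lambda$ within it, and has height $\rho|y-\lambda|$ at $\lambda$. Then

$$
\log I_0(\gamma\mid\rho)=\psi(z)+\rho\psi(y)-(\rho+1)\psi(\lambda)=\int T(\theta)\psi''(\theta)\,d\theta.\tag{13}
$$

The first equality is from (4). The second is Taylor's formula at $\lambda$, in which the linear terms cancel. Rescaling the weights does not change (13).

For the upper bound, let $2\le\gamma\le13/5$ and $1\le\rho\le3$. Then $z\ge0$, so $T$ is supported in $[0,\infty)$, where

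$$
T(\theta)\le\theta\,\frac{T(\lambda)}\lambda=\theta\,\frac{\rho|\rho-\gamma|}{\gamma+1}.
$$

The support lies in $[0,y]$ if $\rho\ge\gamma$ and in $[y,\infty)$ if $\rho\le\gamma$. Let $F(\gamma)=1-H(y)/\log L\in[0,1]$. By (11),

$$
\frac{\log I_0(\gamma\mid\rho)}{\log L}\le\max\Bigl\{F(\gamma)\frac{3(3-\gamma)}{\gamma+1},\ (1-F(\gamma))\frac{\gamma^2}{4(\gamma+1)}\Bigr\}.
$$

On $[2,13/5]$ the first fraction falls from $1$ to $1/3$, and the second rises from $1/3$ to a value below $1/2$. If $F(2)\le1/3$, take $\gamma=2$. If $F(13/5)\ge1/3$, take $\gamma=13/5$. Otherwise continuity gives a $\gamma$ in between with $F(\gamma)=1/3$. In each case the maximum is at most $1/3$.

For the lower bound, use the unnormalized weights (10) in (13). They give

$$
I_0(\gamma\mid1)\ge\frac{M^{2-y}M}{(2M+\epsilon)^2}\ge\frac{M^{1-y}}{(2+\epsilon)^2}
\quad\text{and}\quad
I_0(\gamma\mid3)\ge\frac{\epsilon^{2-3y}M^3}{(3M)^4}.
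$$

Fix $\delta>0$. Use the first bound when $y\le2/3+\delta$ and the second otherwise. For every $\gamma$ we get

$$
\max_\rho I_0(\gamma\mid\rho)\ge\min\Bigl\{\frac{M^{1/3-\delta}}{(2+\epsilon)^2},\frac{\epsilon^{-3\delta}}{81M}\Bigr\}.
$$

Let $\epsilon\to0$ and then $\delta\to0$. ∎

### A.2 Proof of Proposition 2: when optimism is safe

Let $T_\pm$ be the tents in (13) for $\gamma_\pm$, and let $d_\pm=\lambda|\gamma_\pm-\rho|/(\gamma_\pm+1)$. Then $T_+$ has support $[\lambda-d_+,\lambda+\rho d_+]$ and height $\rho d_+$, while $T_-$ has support $[\lambda-\rho d_-,\lambda+d_-]$ and height $\rho d_-$.

Condition (6) says that $\rho d_+\le d_-$. Because $\rho\ge1$, it makes $T_+$ both narrower and lower than $T_-$. Both peak at $\lambda$, so $T_+\le T_-$ and sufficiency follows from $\psi''\ge0$.

If (6) fails, pick $\bar\theta\in(\lambda+d_-,\lambda+\rho d_+)$. Use one unnormalized weight $M^{1/\bar\theta}$ and $M$ weights equal to $1$. As $M\to\infty$, $\psi(\theta)/\log M\to\max(\theta/\bar\theta,1)$. The middle expression in (13) then shows that $\log I_0(\gamma_\pm\mid\rho)/\log M\to T_\pm(\bar\theta)/\bar\theta$. This limit is positive for $\gamma_+$ and zero for $\gamma_-$. ∎

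### A.3 Proof of Proposition 3: near minimaxity of the envelope

By (7), $(\xi_\ell/\beta_\ell^\circ)^\rho\le R$ for all $\ell$, $\rho$ and $\tau$, so $W(\beta^\circ)\le R$. The case with $K=1$ and $a=b$ is immediate. If $K=\infty$, then $G(r)=Lr^{-1/b}$ for $r\ge1$, so $R=L^b$ and $\beta^\circ_\ell=1/L$. Any $\beta$ has some $\beta_\ell\le1/L$, and letting that $\tau_\ell\to\infty$ gives $W(\beta)\ge L^b$.

Now let $K<\infty$. Fix any $\beta$, and put $r=W(\beta)\in[1,\infty)$ and $g(\rho)=r^{-1/\rho}\le1$. We will show that $G(r)\le288$. Then $G(288^br)\le G(r)/288\le1$, so $R\le288^br$ as required. Since $1+1/\rho\le3$, equation (5) gives

$$
\beta(S)\ge g(\rho)\,\xi(S)^3\quad\text{for all $S$, all $\rho\in[a,b]$ and all $\tau\in\mathcal T_K$.}\tag{14}
$$

*Step 1: one rate.* We claim that for each $\rho$,

$$
\sum_\ell\bigl(g(\rho)q_\ell(\rho)-8\beta_\ell\bigr)_+\le g(\rho).\tag{15}
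$$

It suffices to show that $B=\{\ell:gq_\ell>8\beta_\ell\}$ has $q(B)<1$. Suppose not. Because each $q_\ell\le1$, some $S\subseteq B$ has $y=q(S)\in[1,2]$. Now $k_\rho p(S)\ge y$, so (12) and (14) give $\beta(S)\ge gy^3/(1+y)^3\ge gy/8$. This contradicts $S\subseteq B$.

If $a=b$, then (15) gives $G(r)\le9$. Assume from here that $a<b$.

*Step 2: a grid of rates.* Define the gap of an interval to be the largest amount by which the chord of $\psi$ over that interval exceeds $\psi$. By convexity, passing to a subinterval cannot increase the gap.

Start at $\theta_0=2/(b+1)$. Let $\theta_{j+1}$ be the first $\theta\le2/(a+1)$ at which $[\theta_j,\theta]$ has gap $\log4$, or $2/(a+1)$ if there is none. Since $\psi''$ is bounded, we reach $\theta_J=2/(a+1)$ in finitely many steps. Let $\rho_j$ be the corresponding rates, and write $p^j=p(\rho_j)$.

For $0\le j\le J-2$, let $\sigma_j$ be the slope of the chord over $[\theta_j,\theta_{j+1}]$, and let $\bar\theta$ be a point where that chord exceeds $\psi$ by $\log4$. For both $i=j$ and $i=j+1$,

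$$
\sum_\ell p^i_\ell\,e^{(\bar\theta-\theta_i)(x_\ell-\sigma_j)}=e^{\psi(\bar\theta)-\psi(\theta_i)-\sigma_j(\bar\theta-\theta_i)}=\frac14.
$$

Markov's inequality gives $p^j(\{x_\ell\ge\sigma_j\})\le1/4$ and $p^{j+1}(\{x_\ell\le\sigma_j\})\le1/4$.

Set $\sigma_{-1}=-\infty$ and $\sigma_{J-1}=\infty$. The $\sigma_j$ are nondecreasing, so the sets $B_j=\{\ell:\sigma_{j-1}<x_\ell<\sigma_j\}$ for $0\le j<J$ are disjoint. They satisfy $p^j(B_j)\ge1/2$. Equation (14) with $\tau=\mathbf 1$ gives $\beta(B_j)\ge g(\rho_j)/8$, and so $\sum_{j<J}g(\rho_j)\le8$.

Let $\mathcal G$ consist of $\rho_0,\dots,\rho_J$ and all $\rho\in[a,b]$ with $g(\rho)\in\{1/2,1/4,\dots\}$. Each of those values is taken at most once, so

$$
\sum_{\rho\in\mathcal G}g(\rho)\le8+1+1=10.\tag{16}
$$

*Step 3: between grid points.* Between neighbors in $\mathcal G$, the function $g$ varies by a factor of at most $2$, and the gap is at most $\log4$. Because

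$$
\log(k_\rho p_\ell)=\theta\bigl(x_\ell+\tfrac12\log K\bigr)-\psi(\theta),
$$

the value of $k_\rho p_\ell$ on such an interval is at most $4$ times the larger of its endpoint values. Also

$$
\tfrac12\min(1,k_\rho p_\ell)\le q_\ell\le\min(1,k_\rho p_\ell).
$$

These three facts give

$$
\max_{a\le\rho\le b}gq_\ell\le16\max_{\rho\in\mathcal G}gq_\ell\le16\Bigl(8\beta_\ell+\sum_{\rho\in\mathcal G}(gq_\ell-8\beta_\ell)_+\Bigr).
$$

Summing over $\ell$ and using (15) and (16), we get $G(r)\le16(8+10)=288$. ∎

### A.4 Proof of Proposition 4: order of the minimax ratio

Proposition 3 covers $K=\infty$, so let $K<\infty$. Write $k=k_b$ and $D=\log(K(1+\log L))$. Note that $D\ge\log(1+\log2)>1/2$.

*Proof of (8).* Write $r=(kM)^b$ with $M\ge1$. Then

$$
w(\rho):=k_\rho r^{-1/\rho}=\frac1M\,K^{-\frac{b-\rho}{\rho(\rho+1)(b+1)}}\,M^{-\frac{b-\rho}\rho}\tag{17}
$$

is nondecreasing on $[a,b]$. Let a dot denote $d/d\rho$. For each $\rho\in[a,b]$ we have $p_\ell(\rho)\le p_\ell(b)+\int_\rho^b(-\dot p_\ell)_+$, and therefore

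$$
r^{-1/\rho}q_\ell(\rho)\le w(\rho)p_\ell(\rho)\le w(b)p_\ell(b)+\int_a^bw\,(-\dot p_\ell)_+ .
$$

Now $\dot\theta=-\theta/(\rho+1)$ and $\dot p_\ell=\dot\theta(x_\ell-\psi')p_\ell$, while (11) gives $\dot H=\theta^2\psi''/(\rho+1)$. Since $\sum_\ell\dot p_\ell=0$,

$$
\sum_\ell(-\dot p_\ell)_+=\frac12\sum_\ell|\dot p_\ell|\le\frac{\theta\sqrt{\psi''}}{2(\rho+1)}=\frac12\Bigl(\frac{\dot H}{\rho+1}\Bigr)^{1/2}.
$$

Sum over $\ell$, apply the Cauchy–Schwarz inequality to the integral, and use $\int_a^b\dot H\le\log L$. This proves (8).

*Upper bound.* Let $c_b=b(b+1)^2$ and choose $M^2=(2+c_b)(1+\log L/D)$. We first check that $\log(KM)\ge D/4$. Put $x=1+\log L$. If $K\ge x$, then $\log K\ge D/2$. If $K<x$, then $D\le2\log x$, so $M^2\ge(x-1)/\log x\ge\sqrt x$ and $\log M\ge\frac14\log x$. The claim follows in both cases.

By (17), $w(\rho)\le M^{-1}\exp\{-(b-\rho)D/(4c_b)\}$. Hence $\int_a^bw^2\le2c_b/(M^2D)$, and (8) gives

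$$
G(r)\le\frac1M\Bigl(1+\sqrt{\frac{c_b\log L}{2D}}\Bigr)\le\frac1M\sqrt{\Bigl(1+\frac{c_b}2\Bigr)\Bigl(1+\frac{\log L}D\Bigr)}\le1.
$$

Thus $R\le(kM)^b$. Together with $R\le L^b$, this gives $R\le(2+c_b)^{b/2}\Psi(L,K)$.

*Lower bound.* Put

$$
\epsilon=\min(1,b-a),\qquad\eta=\frac\epsilon{(b+1)^2},\qquad J=\Bigl\lfloor\sqrt{\frac{\eta\log L}{6D}}\Bigr\rfloor.
$$

Suppose first that $J=0$. Then $\log L/D<6/\eta$, so it is enough to obtain the first factor of (1). Let $\kappa=\min(L,k)$ and take equal weights. Given $\beta$, let $S$ hold the $\lceil L/\kappa\rceil$ strata with the smallest $\beta_\ell$, so that $\beta(S)\le2/\kappa$. Take $\rho=b$, with $\tau_\ell=\kappa^{b+1}$ on $S$ and $1$ elsewhere. Then $\xi(S)\ge1/2$, and (5) gives $W(\beta)\ge2^{-2b-1}\kappa^b$.

Now suppose that $J\ge1$. We build $J$ disjoint blocks of strata, each of which matters at a different rate near $b$. Let

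$$
\delta=\frac\eta{JD},\qquad\theta_j=\frac2{b+1}+j\delta,\qquad\rho_j=\frac2{\theta_j}-1\qquad(0\le j\le J).
$$

These rates lie in $[a,b]$, because

$$
0\le b-\rho_j\le\frac{2J\delta}{\theta_0^2}=\frac\epsilon{2D}\le\epsilon.\tag{18}
$$

For $0\le i\le J$ let $y_i=L\exp(-\theta_0i/\delta-i^2/2)$. Using $\theta_0\le4/3$, $D>1/2$ and $\eta\le1$, we find

$$
\theta_0i/\delta+i^2/2\le3J^2D/\eta\le\tfrac12\log L.
$$

Also $J\ge1$ forces $D\le\frac12\log L$. Hence $y_i\ge\sqrt L\ge e^D\ge k$.

For $1\le i\le J$, let block $B_i$ have $\lfloor y_i\rfloor\ge y_i/2$ strata, each with unnormalized weight $e^{i/\delta}$. This uses at most $L\sum_{i\ge1}e^{-i^2/2}<L$ strata. Give the remaining ones weight $1$. The sum of all the weights raised to the power $\theta_j$ is at most

$$
\sum_{i=0}^Jy_ie^{\theta_ji/\delta}=Le^{j^2/2}\sum_{i=0}^Je^{-(i-j)^2/2}\le3Le^{j^2/2}.
$$

For $1\le j\le J$, block $B_j$ contributes at least $Le^{j^2/2}/2$ to that sum. So $p(B_j)\ge1/6$ at rate $\rho_j$.

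Given $\beta$, choose $j\ge1$ with $\beta(B_j)\le1/J$. Let $S$ hold the $\lceil|B_j|/k\rceil$ members of $B_j$ with the smallest $\beta_\ell$. Since $|B_j|\ge k/2$, we have $\beta(S)\le3/(kJ)$. At rate $\rho_j$ we have $p(S)\ge1/(6k)$ and $k_{\rho_j}\ge k$, so the $\tau$ in (12) makes $\xi(S)\ge1/7$. By (5),

$$
W(\beta)\ge21^{-b-1}(kJ)^{\rho_j}\ge21^{-b-1}e^{-1/2}(kJ)^b.
$$

The last step uses (18) and $\log(kJ)\le D$, which holds because $k\le K$ and $J\le1+\log L$. Finally, $1+\log L/D\le1+6(J+1)^2/\eta\le25J^2/\eta$. Therefore $W(\beta)\ge c\,\Psi(L,K)$. ∎

### A.5 Proof of Proposition 5: variance of the scrambled net

Initially $n_\ell\le1+n\beta_\ell/2$, so $\sum_\ell n_\ell\le L+n/2\le n$. The smallest $n_\ell$ divides $n$ and all the others, so it divides $n-\sum_\ell n_\ell$. Doubling it therefore never overshoots, and the procedure ends with total $n$. Each $E_\ell$ is elementary, because its length divides the lengths placed before it.

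Write $n_\ell=2^{m_\ell}$ and $j_\ell=\max(m_\ell-t,0)$. Let $\phi_\ell$ be the orthogonal projection of $h_\ell$ on $V_{j_\ell}$. Let $f_0$ be the function $f$ of (2) with each $h_\ell$ replaced by $\phi_\ell$.

If $m_\ell\ge t$, then $\mathbf 1\{v\in E_\ell\}\phi_\ell(u)$ is a linear combination of indicators of elementary intervals of volume $2^{m_\ell-m}2^{t-m_\ell}=2^{t-m}$. If $m_\ell<t$, then $\phi_\ell$ is constant, and exactly $n_\ell$ points have $v\in E_\ell$. In both cases the net integrates this term exactly. So it integrates $f_0$ exactly, with probability one.

The terms of $f-f_0$ have disjoint supports. By (3) and (9),

$$
\operatorname{Var}(\hat\mu)\le\frac{2^{t+s}}n\|f-f_0\|_2^2
=2^{t+s}\sum_\ell\frac{\alpha_\ell^2}{n_\ell}\|h_\ell-\phi_\ell\|_2^2
\le2^{t+s}\sum_\ell\frac{\alpha_\ell^2\tau_\ell}{n_\ell}\Bigl(\frac{2^t}{n_\ell}\Bigr)^{\rho-1}.
$$

This is the first inequality. The second follows from $n_\ell\ge n\beta_\ell/4$ and (4). ∎

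### A.6 Proof of Proposition 6: lower bounds for other algorithms

We start with a construction. For a power of two $M_\ell$, cut stratum $\ell$ into $M_\ell$ equal slabs along the first coordinate of $u$. Let $h_\ell=\pm\tau_\ell^{1/2}M_\ell^{-(\rho-1)/2}$ on each slab, with independent fair signs. Then (9) holds, because $h_\ell\in V_j$ when $2^j\ge M_\ell$, and $\|h_\ell\|_2^2\le\tau_\ell2^{-(\rho-1)j}$ otherwise.

Given the seed and everything that an algorithm has seen, the signs on unvisited slabs are still independent and fair. Each one adds $\alpha_\ell^2\tau_\ell M_\ell^{-\rho-1}$ to the conditional variance of $\mu$. If $U_\ell$ counts the unvisited slabs in stratum $\ell$, then

$$
e(\mathcal A\mid\rho,\tau)\ge Q(\rho,\tau)\sum_\ell\mathbb E(U_\ell)\Bigl(\frac{\xi_\ell}{M_\ell}\Bigr)^{\rho+1}.\tag{19}
$$

We may also set $h_\ell=0$ in some strata and drop them from the sum.

*Part 1.* The upper bound is Proposition 5 with $\beta=\xi$. For the lower bound, keep the strata with $\xi_\ell\ge1/(2n)$. Their $\xi_\ell$ sum to at least $1/2$. Choose $M_\ell\in[4n\xi_\ell,8n\xi_\ell)$. There are at least $2n$ slabs, so $\sum_\ell U_\ell\ge n$, and (19) gives $e_n\ge8^{-\rho-1}n^{-\rho}Q$.

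*Part 2.* The upper bound follows from part 1 and Propositions 3 and 5. For a nonadaptive $\mathcal A$, let $\nu_\ell$ be the expected number of evaluations in stratum $\ell$. Let $\beta$ be the allocation proportional to $1+\nu_\ell$. It does not depend on $\rho$, $\tau$ or the integrands, and $1+\nu_\ell\le2n\beta_\ell$.

Choose $M_\ell\in[2(1+\nu_\ell),4(1+\nu_\ell))$. Then $\mathbb E(U_\ell)\ge M_\ell/2$ and $M_\ell\le8n\beta_\ell$, so (19) gives

$$
e(\mathcal A\mid\rho,\tau)\ge\tfrac12(8n)^{-\rho}\,Q(\rho,\tau)\,I(\beta\mid\rho,\tau).\tag{20}
$$

By part 1, $P(\mathcal A)$ is at least a constant times $W(\beta)$, and $W(\beta)\ge288^{-b}R$ by Proposition 3.

*Part 3.* Let $L'=\lfloor\min(L,k_b)\rfloor$. Take $\alpha_1=\cdots=\alpha_{L'}$, with any other weights so small that $\sum_{\ell>L'}\alpha_\ell^{2/(b+1)}\le\alpha_1^{2/(b+1)}$. Cut each of the first $L'$ strata into $M$ slabs, where $M$ is a power of two with $2n\le L'M<4n$.

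Run $\mathcal A$ with all integrands equal to zero. Some slab, say in stratum $\ell$, is visited with probability at most $1/2$. Let $\tau_\ell=(L')^{b+1}\le K$ and let the other constants be $1$. Then $Q(b,\tau)\le2^{b+1}\alpha_1^2\tau_\ell$.

Consider the two inputs that equal $\pm\tau_\ell^{1/2}M^{1-b/2}$ on that slab and vanish elsewhere. They have $\|h_\ell\|_2^2=\tau_\ell M^{-(b-1)}$, so they belong to $\mathcal F(b,\tau)$ as above. Their integrals are $\mu=\pm\alpha_1\tau_\ell^{1/2}M^{-b/2}$. On a set of seeds with probability at least $1/2$, the algorithm returns the same value for both. Hence

$$
e(\mathcal A\mid b,\tau)\ge\tfrac12\alpha_1^2\tau_\ell M^{-b}\ge2^{-b-2}\,Q(b,\tau)\Bigl(\frac{L'}{4n}\Bigr)^b.
$$

Part 1 and $L'\ge\min(L,k_b)/2$ complete the proof. ∎

### A.7 Proof of Proposition 7: many strata

Here $I$, $p$ and $\beta^\circ$ refer to the first $N$ strata with their weights renormalized.

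*Upper bounds.* Given an allocation $\beta$ on those strata, round it as in Section 5.1 with a total of $n/2=2N$ points. Fill $[0,1/2)$ with the resulting intervals of length $n_\ell/n$. Give each $\ell>N$ an interval of length $\alpha_\ell/(2\bar\alpha)$ in $[1/2,1)$.

Repeat Appendix A.5 with $\phi_\ell=0$ for $\ell>N$. Those strata add at most $2\bar\alpha^2$ to $\|f-f_0\|_2^2$, so

$$
\operatorname{Var}(\hat\mu)\le C\bigl(n^{-\rho}Q_N(\rho)\,I(\beta\mid\rho,\mathbf 1)+\bar\alpha^2/n\bigr).
$$

Taking $\beta=p(\rho)$ bounds $e_n(\rho)$ from above. Taking $\beta=\beta^\circ$ with $K=1$ gives $P\le C\Psi(N,1)$, by Proposition 4 and the lower bound that follows.

*Lower bound on $e_n$.* Set $h_\ell=0$ for $\ell>N$. The functions used for (19) have norm at most $1$, so part 1 of Appendix A.6 gives $e_n(\rho)\ge c\,n^{-\rho}Q_N(\rho)$. The ordering of the weights gives

$$
n^{-\rho}Q_N(\rho)\ge4^{-\rho-1}n\alpha_N^2.\tag{21}
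$$

If $\bar\alpha\le256n\alpha_N$, then (21) dominates $\bar\alpha^2/n$ up to a constant, and we are done.

Otherwise let $\delta=1/(4\sqrt n)$. Set $h_\ell=0$ for $\ell\le N$. For $\ell>N$, let $h_\ell$ be constant and equal to an independent random sign. We compare two priors, under which these signs have mean $\delta$ and $-\delta$. Then $\mu$ has mean $\pm\delta\bar\alpha$ and variance at most $\alpha_N\bar\alpha\le(\delta\bar\alpha/4)^2$.

The Kullback–Leibler divergence for one sign is $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$, and an algorithm sees at most $n$ signs. By the chain rule and Pinsker's inequality, the total variation distance between its two output distributions is at most $(3/32)^{1/2}<1/3$.

Under one of the priors, the output therefore fails to have the sign of $\mathbb E(\mu)$ with probability at least $1/3$. By the triangle inequality, its root mean squared error under that prior is at least $\delta\bar\alpha(3^{-1/2}-1/4)\ge\delta\bar\alpha/4$. Hence $e_n(\rho)\ge\bar\alpha^2/(256n)$.

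*Lower bound on $P$.* By Proposition 4, we can choose the relative weights of the first $N$ strata so that $W^*\ge c\,\Psi(N,1)$. Choose the remaining weights so that $\bar\alpha\le\alpha_N$. Then (21) and the upper bound give $e_n(\rho)\le Cn^{-\rho}Q_N(\rho)$. Applying (20) to the first $N$ strata, with $h_\ell=0$ in the others, shows that every nonadaptive algorithm has $P\ge c\,\Psi(N,1)$. ∎
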